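\documentclass[a4paper,11pt,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\arank}{{\rm arank}}
\newcommand{\gap}{{\rm gap}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title[Classifying words in groups]{Classifying words in groups: syllables, Hadamard matrices and perfect accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A two-layer network can predict a word operation $w(a,b)$ of a finite group without error at widths where its loss is still large. In this work we ask how much width perfect accuracy requires, and which feature of the word decides this. On the symmetric group $S_n$ zero loss takes width at least $(n!)^{1-o(1)}$. We show that perfect accuracy takes width polynomial in $n$, with a degree governed by the number $k$ of syllables of $w$. For the bilinear model, width $n^{k-1}$ suffices whenever $k\geq2$, and almost every word needs width of order at least $n^{\lfloor k/2\rfloor-1}$, however large the weights are. If a relative margin of $1/n$ is required, the exponent is $k+O(1)$ for almost every word, and it tends to infinity with $k$ uniformly over all words. The lower bounds rest on two facts about words: the table of a typical word on $S_n$ contains a Hadamard matrix of nearly the largest possible order, and a short equation with non-zero exponent sum has no long solution in a free group. We also show that the width needed for the multiplication of a non-abelian finite simple group is polynomially equivalent to the dimension of its smallest faithful representation.
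\end{abstract}

\maketitle

\section{Introduction, contribution}
\subsection{Background and motivation}
Operations on finite groups have been a standard test case for the theory of neural networks since the discovery of grokking~\cite{power,gromov,chughtai}. Shutman, Louidor and Tessler~\cite{SLT} widened this test case from the product $ab$ to an arbitrary word $w(a,b)$. They attached to a word and a finite group $G$ the \emph{word tensor}
\[
\delta_{G,w}=\sum_{a,b\in G}1_a\otimes1_b\otimes1_{w(a,b)}\,.
\]
Its rank is the least width at which their bilinear network, the HD model, can have zero loss, and they bounded this rank from above by means of the fusion rules of $G$.

A prediction, however, is read off by taking the largest output, and grokking is a jump in accuracy. The data of~\cite{SLT} show that accuracy is cheaper than loss. For the multiplication of $A_5$, the median run at width $90$ has accuracy $1$ and loss $0.0093$, which is more than half the loss of the zero network. For large groups the rank is out of reach altogether. It is at least the number of values of $w$, and for a fixed non-trivial word on $S_n$ this number is $(n!)^{1-o(1)}$~\cite{larsen}.

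We therefore ask: \emph{how wide must the network be in order to classify a word correctly, and what makes one word harder than another?} We are not aware of any earlier lower bound for this problem.

\subsection{Contribution}
We call the least width of an HD model with perfect accuracy the \emph{accuracy rank}, $\arank(G,w)$. The relevant feature of the word turns out to be its number $k$ of \emph{syllables}, that is, of maximal powers of a single letter. The word $a^{100}b^{100}$ is no harder than $ab$, whereas $(ab)^{100}$ is far harder.

We first observe that a faithful real representation of dimension $d$ gives $\arank(G,w)\leq d^{k-1}+1$. Our main result is that an exponent linear in $k$ cannot be avoided. For almost every cyclically reduced word, and for every word with an even number $k\geq 4$ of syllables whose exponents are all odd,
\begin{equation}\label{e:main}
c_w\,n^{\lfloor k/2\rfloor-1}\ \leq\ \arank(S_n,w)\ \leq\ n^{k-1}
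\end{equation}
(Theorem~\ref{t:main}). Nothing is assumed about the weights. The reason is that the table of such a word contains a large rectangle on which the word takes just two values, arranged as in a Hadamard matrix (Theorem~\ref{t:had}). If the correct label must win by a relative margin of $1/n$, the same rectangle determines the exponent up to an additive constant: the least width lies between $c_wn^{k-5}$ and $n^{k+1}$.

Next we ask whether some exceptional long word could be cheap. With a margin, none is. Every word with $k\geq3$ needs width $c_w\varepsilon^2n^{ck^{1/3}}$ at margin $\varepsilon$ (Theorem~\ref{t:all}). Hence a family of words can be classified with width and inverse margin bounded by one fixed power of $n$ if and only if its syllable numbers are bounded. The same holds for ReLU networks with polynomially bounded weights.

Finally we turn to the word $ab$. We prove that $\frac12d^{1/4}\leq\arank(G,ab)\leq d+1$ for every non-abelian finite simple group, where $d$ is the least dimension of a faithful real representation (Theorem~\ref{t:mult}). All proofs are in Appendix~\ref{s:A}.

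\section{Learning task and models}
\subsection{Notation}
Let $F$ be the free group on $a,b$. A \emph{word} is a non-trivial element $w\in F$, written in reduced form. We denote its length by $\ell$ and its number of syllables by $k=|w|$. Permutations act on the right. The constants $c,C>0$ are absolute, and $c_w>0$ depends only on $w$. A property holds for \emph{almost every} cyclically reduced word if the proportion of such words of length $\ell$ which have it tends to $1$ as $\ell\to\infty$.

\subsection{Models}
We use the two networks of~\cite{SLT}. Both have one-hot inputs and weights $W=(A,B,C)$ with $A,B,C\in\bbR^{m\times G}$, where $m$ is the width. On the input $(a,b)$, the HD model and the two-layer perceptron (TLP) with activation $\sigma$ give the label $c$ the respective scores
\[
T_W(a,b,c)=\sum_{i=1}^mA_{i,a}B_{i,b}C_{i,c}\,,\qquad\quad
T_W(a,b,c)=\sum_{i=1}^m\sigma(A_{i,a}+B_{i,b})\,C_{i,c}\,.
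\]
If $\sigma$ is a polynomial of degree $j$, Taylor's formula turns a TLP of width $m$ into an HD model of width $(j+1)m$. Lower bounds for the HD model therefore apply to polynomial activations as well.

\subsection{Accuracy and margin}
Put
\[
\gap(W):=\min_{a,b\in G}\ \min_{c\neq w(a,b)}\Big(T_W\big(a,b,w(a,b)\big)-T_W(a,b,c)\Big).
\]
The model \emph{classifies} $w$ on $G$ if $\gap(W)>0$. Its \emph{margin} is then $\gap(W)/\max|T_W|$. The accuracy rank $\arank(G,w)$ is the least width of an HD model which classifies $w$ on $G$.

We say that $w$ is \emph{$L$-hard} if the following two statements hold on $S_n$ for all $n\geq2$.
\begin{enumerate}
\item An HD model which classifies $w$ with margin $\varepsilon$ has width at least $c_w\varepsilon^2n^{2L}$.
\item Let $\sigma$ be $1$-Lipschitz with $|\sigma(0)|\leq1$, and let $R\geq1$. A TLP with activation $\sigma$, weights in $[-R,R]$ and gap at least $1$ has width at least $c_wn^L/R^2$.
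\end{enumerate}

\section{Background on sign patterns, free groups and trees}
\subsection{Sign patterns and mixing}
A \emph{Hadamard matrix} is a square $\pm1$ matrix with orthogonal rows. If $Q$ is a bilinear form of rank $\rho$ over $\bbF_2$, orthogonality of characters gives
\begin{equation}\label{e:lindsey}
\big|\bbE_{x,y}\,u(x)v(y)(-1)^{Q(x,y)}\big|\leq2^{-\rho/2}\|u\|_2\|v\|_2\,,
\end{equation}
with norms taken for the uniform probability measure. If $Q$ is non-degenerate, then $(-1)^Q$ is a Hadamard matrix.

\begin{theorem}[Forster~\cite{forster}]\label{t:forster}
{\rm(a)} A real matrix whose entries have the signs of a Hadamard matrix of order $M$ has rank at least $\sqrt M$.

{\rm(b)} Given at least $m$ vectors in general position in $\bbR^m$, there is an invertible linear map whose images $x$, once normalized to unit length, satisfy $\bbE\,xx^T=I/m$.
\end{theorem}

\begin{theorem}[Gowers~\cite{gowers}, Babai--Nikolov--Pyber~\cite{BNP}]\label{t:mix}
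If every non-trivial real representation of $G$ has dimension at least $d$, then for all $u_1,u_2,u_3:G\to\bbR$,
\[
\big|\bbE_{a,b}\,u_1(a)u_2(b)u_3(ab)-\bbE u_1\,\bbE u_2\,\bbE u_3\big|\leq d^{-1/2}\|u_1\|_2\|u_2\|_2\|u_3\|_2\,.
\]
\end{theorem}

\subsection{Free groups}
Consider a set of cyclically reduced relators which is closed under inversion and cyclic shifts. A \emph{piece} is a common prefix of two distinct relators. The set satisfies $C'(\lambda)$ if every piece is shorter than $\lambda$ times any relator which it begins.

\begin{theorem}[Greendlinger, see {\cite[Theorem V.4.4]{LS}}]\label{t:green}
Assume $C'(\lambda)$ with $\lambda\leq1/6$. A non-trivial cyclically reduced consequence of the relators is either a relator, or contains, as a cyclic word, two disjoint subwords each of which is more than a fraction $1-3\lambda$ of a relator.
\end{theorem}

\begin{theorem}[Ribes--Zalesskii~\cite{RZ}]\label{t:RZ}
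If $H_1,\dots,H_j\leq F$ are finitely generated and $g\notin H_1\cdots H_j$, then this remains true in some finite quotient of $F$.
\end{theorem}

\subsection{Coset graphs and trees}\label{s:trees}
The \emph{coset graph} of two subgroups $H_1,H_2$ of a group $K$ is the bipartite multigraph with one edge $x$, joining $xH_1$ to $xH_2$, for each $x\in K$. We identify finite sets of edges with elements of $\bbF_2[K]$. Such a set is \emph{even} if it has even degree at every vertex.

The coset graph of $\la a\ra,\la b\ra\leq F$ is a tree, on whose edges $F$ acts freely. We give the edges length $1$ and identify $g\in F$ with the midpoint of the edge $g$. The segment $[1,g]$ then has length $|g|$. Every $g\neq1$ has a \emph{characteristic set} $X_g$. This is either its unique fixed vertex, in which case $\tau(g):=0$, or a line, its \emph{axis}, which it translates by $\tau(g)>0$. A point at distance $D$ from $X_g$ is moved by $2D+\tau(g)$, and $X_{g^j}=X_g$ for $j\neq0$ (see~\cite{serre}). We collect some standard consequences.

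\begin{lemma}\label{l:tree}
$ $
\begin{enumerate}
\item[(T1)] If $J$ and $gJ$ lie in a common segment with opposite directions, they share at most one point. The stabilizer of a characteristic set is infinite cyclic, and that of an axis acts on it by translations.
\item[(T2)] Distinct axes $X_g,X_{g'}$ share a length of at most $\tau(g)+\tau(g')$.
\item[(T3)] If $s\neq1$ and $x$ is any point, all but a length $|s|$ of $[1,x]\cap s[1,x]$ lies in $X_s$.
\item[(T4)] If $g_1\cdots g_t=1$, then $[1,g_i]\subseteq[1,g_{i-1}^{-1}]\cup g_i[1,g_{i+1}]$ for some $i$ modulo $t$.
\item[(T5)] If $Y_0\neq Y_1$ are characteristic sets, the multigraph with one edge from $gY_0$ to $gY_1$ for each $g\in F$ is a forest.
\end{enumerate}
\end{lemma}

\section{Analysis}\label{s:4}
\subsection{Upper bounds}
To classify a word it is enough to compute one real number which determines its value. A matrix coefficient is such a number, and it costs one summation index for each change of letter.

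\begin{proposition}\label{p:upper}
{\rm(a)} If $G$ has a faithful real representation of dimension $d$, then $\arank(G,w)\leq d^{k-1}+1$. In particular $\arank(S_n,w)\leq n^{k-1}$ for $k\geq2$.

{\rm(b)} On $S_n$, width $n^{k+1}$ suffices for an HD model with margin $2/n$, and for a ReLU TLP with weights in $\{0,\pm1\}$ and gap $2$.
\end{proposition}

\subsection{Hadamard matrices in word tables}
For $N\geq2$ let $\Gamma=\la a,b\mid a^N,b^N,w\ra$, and let $\gamma_N(w)$ be the girth of the coset graph of $\la a\ra,\la b\ra\leq\Gamma$.

\begin{theorem}\label{t:had}
Suppose that $\gamma=\gamma_N(w)$ satisfies $4\leq\gamma<\infty$, and put $r=\min\{|\Gamma|,\,N^{\gamma-2}(\ell+1)^2\}$. Let $\mu\geq1$ and $n\geq2^{\mu+1}r$. Then there are sets $\mathcal A,\mathcal B\subseteq S_n$, each of size $2^{\mu(\gamma-2)}$, such that $w$ takes exactly two values on $\mathcal A\times\mathcal B$, in the pattern of a Hadamard matrix. Consequently, for all $n\geq2$,
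\[
\arank(S_n,w)\geq\Big(\frac n{4r}\Big)^{\gamma/2-1}.
\]
Moreover, $w$ is $(\gamma/2-1)$-hard.
\end{theorem}

The construction starts from one pair of permutations and conjugates each of them by an element of a product of Heisenberg groups. The two conjugations commute up to central signs, and only these signs show in the value of the word. The girth measures how many independent commutators can be collected into a single sign. It is usually as large as it can be.

\begin{lemma}\label{l:girth}
{\rm(a)} If $k\geq4$ is even and all exponents in $w$ are odd, then $\gamma_2(w)=k$ and $|\Gamma|=k$.

{\rm(b)} For almost every cyclically reduced word, $\gamma_\ell(w)=2\lfloor k/2\rfloor\geq4$.
\end{lemma}

Combining the last three statements gives our main result.

\begin{theorem}\label{t:main}
The following holds for almost every cyclically reduced word, and for every word as in Lemma~\ref{l:girth}{\rm(a)}. For all $n\geq2$,
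\[
c_w\,n^{\lfloor k/2\rfloor-1}\leq\arank(S_n,w)\leq n^{k-1}.
\]
The word is $(\lfloor k/2\rfloor-1)$-hard. In particular, the least width of an HD model which classifies it on $S_n$ with margin at least $1/n$ lies between $c_wn^{k-5}$ and $n^{k+1}$.
\end{theorem}

For odd exponents the constant is explicit: $\arank(S_n,w)\geq(n/4k)^{k/2-1}$. The word may therefore grow with the group. Taking $\mu=1$ in Theorem~\ref{t:had} and applying Theorem~\ref{t:forster}(a) gives, for $j\geq2$,
\[
\arank\big(S_{8j},(ab)^j\big)\geq2^{j-1},\qquad\text{whereas}\qquad\arank\big(S_{8j},a^jb^j\big)\leq8j\,.
\]
These two words use each letter equally often, so the combinatorial fusion cover of~\cite{SLT} is the same for both.

The Hadamard matrices above are nearly as large as possible. By the proof of Proposition~\ref{p:upper}(a), the sign pattern of any two-valued rectangle in the table has rank at most $n^{k-1}$. For even $k$ we obtain order $c_wn^{k-2}$.

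\subsection{Arbitrary words}
The girth can be small for a long word, for instance when $\la a,b\mid w\ra$ is abelian. Such a word is nevertheless hard.

\begin{theorem}\label{t:all}
Every word with $k\geq3$ syllables is $L$-hard for some integer $L\geq ck^{1/3}$. It also satisfies $\arank(S_n,w)\geq c_wn$.
\end{theorem}

There is an obstacle to overcome here. The network need not compute $w(a,b)$. It only has to recognize the correct label $c$, and it might do so by testing short relations between $a$, $b$ and $c$. Long words can satisfy short relations: $c=(ab)^j$ commutes with $ab$. The next proposition says that such relations cannot force $c=w(a,b)$, because $c$ has exponent sum zero in all of them. For $w\notin\la a\ra$, the group $H=\la a,w\ra$ is free on $a$ and $w$. Let $\chi:H\to\bbZ$ be the exponent sum in $w$.

\begin{proposition}\label{p:eq}
Let $w\notin\la a\ra$. Suppose that $h_1b^{e_1}\cdots h_Lb^{e_L}=1$ in $F$, where $h_i\in H$, $e_i\in\bbZ$ and $\sum_i\chi(h_i)\neq0$. Then $k\leq CL^3$.
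\end{proposition}

No bound is placed on the lengths of the $h_i$ or on the $e_i$. Theorem~\ref{t:all} and Proposition~\ref{p:upper}(b) give at once:

\begin{corollary}\label{c:dich}
For a set of words, the following are equivalent.
\begin{enumerate}
\item Their syllable numbers are bounded.
\item For some $p$, each of them is classified on all large $S_n$ by an HD model of width at most $n^p$ and margin at least $n^{-p}$.
\item For some $p$, each of them is classified on all large $S_n$, with gap at least $1$, by a ReLU TLP whose width and weights are bounded by $n^p$.
\end{enumerate}
\end{corollary}

\section{The case of group multiplication}\label{s:5}
The table of $w=ab$ is a Latin square, so it has no two-valued rectangle with more than two rows or columns. A lower bound has to use many labels at once.

\begin{theorem}\label{t:mult}
Let $G$ be a non-abelian finite simple group, and let $d$ be the least dimension of a faithful real representation of $G$. Then
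\[
\tfrac12\,d^{1/4}\leq\arank(G,ab)\leq d+1\,.
\]
\end{theorem}

Thus a narrow network can multiply in a simple group only if the group has a small representation, whether or not the network makes use of it. Restricting to $A_n$ gives $\frac12(n-1)^{1/4}\leq\arank(S_n,ab)\leq n$ for $n\geq6$. By Proposition~\ref{p:upper}, a fixed word is at most polynomially harder than multiplication on non-abelian simple groups:
\[
\arank(G,w)\leq\big(2\,\arank(G,ab)\big)^{4(k-1)}+1\,.
\]

\section{Related work}
\subsection{Learning group operations}
Word tensors and the HD model are taken from~\cite{SLT}. That one faithful representation suffices for argmax decoding is implicit in the character scores of Chughtai, Chan and Nanda~\cite{chughtai}, and Proposition~\ref{p:upper} develops this idea. Morwani et al.~\cite{morwani} describe maximum margin solutions for certain groups, and He et al.~\cite{he} prove that gradient flow selects irreducible representations. Both treat the word $ab$. Marchetti et al.~\cite{marchetti} study the width needed to regress exactly a product of many separate inputs. Kam et al.~\cite{kam} prove a rank obstruction to exact representation with polynomial activations. Such obstructions concern the values of the output, and do not bound the width needed for a correct argmax.

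\subsection{Communication complexity}
Lower bounds for shallow networks from correlation go back to Hajnal et al.~\cite{hajnal}, and those from sign rank to Forster~\cite{forster}. Raz and Spieker~\cite{RS} study the problem of deciding whether a product of two permutations is a long cycle. The closest problem to ours is the interleaved product $a_1b_1\cdots a_tb_t$ of Gowers and Viola~\cite{GV}, for which Derksen and Viola~\cite{DV} prove mixing at a rate exponential in $t$. There the $2t$ factors are separate inputs. In a word the same two elements are used throughout, so that altering $a$ at one point alters the label in many places. Theorems~\ref{t:had} and~\ref{t:all} are devoted to controlling this effect.

\subsection{Equations in free groups}
Equations in one variable were studied by Lyndon~\cite{lyndon}, Appel~\cite{appel}, Chiswell and Remeslennikov~\cite{CR}, Bormotov, Gilman and Myasnikov~\cite{BGM}, and Ferens and Je\.z~\cite{FJ}. The first two steps of our proof of Proposition~\ref{p:eq} adapt their reduction to solutions with two periodic parts. The freeness of two-generator subgroups is used for a similar purpose in~\cite{BGM}. The bounds in these works depend on the full length of the equation. We need a bound which does not depend on the exponents or on the number of occurrences of the variable.

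\section{Summary and Discussion}
\subsection{Summary}
On $S_n$, perfect accuracy on a fixed word takes polynomial width, although zero loss takes superexponential width. The degree of the polynomial is of the order of the number of syllables for almost all words. Under an inverse polynomial margin, it grows with the number of syllables for all words.

\subsection{The exact exponent}
We have not determined the exponent in~\eqref{e:main}. The factor of two between the bounds is the square root in Theorem~\ref{t:forster}(a). For arbitrary words our growing lower bound needs a margin, and the exponent $k^{1/3}$ is probably not sharp. We know of no counterexample to $k\leq2L+1$ in Proposition~\ref{p:eq}. That inequality would give the exponent $k+O(1)$ at margin $1/n$ for every word.

\subsection{Training and approximate accuracy}
Our results concern what a network can represent. The lower bounds hold for every training method, but we do not claim that gradient descent attains the upper bounds. The hard inputs form a very small part of the table, and the width needed for $99\%$ accuracy on uniformly random inputs remains open.

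\appendix

\section{Proofs of statements}\label{s:A}

\begin{proof}[Proof of Lemma~\ref{l:tree}]
Only the identity fixes a non-degenerate segment, and $F$ is torsion-free.

(T1) The element $g$ reflects $J\cap gJ$, so $g^2$ fixes it. For the same reason no element reflects a line, and only the identity acts trivially on one. Vertex stabilizers are conjugates of $\la a\ra$ and $\la b\ra$.

(T2) A longer overlap would make a commutator of $g^{\pm1}$ and $g'^{\pm1}$ fix a segment. Then $g,g'$ would commute and have the same axis.

(T3) If $y$ lies in the intersection, then $y$ and $s^{-1}y$ lie on $[1,x]$, and their distances from $1$ differ by at most $|s|$. So $y$ is moved by at most $|s|$, and lies within $|s|/2$ of $X_s$.

(T4) This is Nielsen's cancellation argument. Otherwise every factor keeps a non-degenerate middle part after cancellation with both its neighbours, and $|(g_1\cdots g_t)^j|\to\infty$.

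(T5) Let $u_i$ generate the stabilizer of $Y_i$. If $Y_0,Y_1$ lie in different orbits, a cycle gives a non-trivial relation between $u_0$ and $u_1$. If $Y_1=xY_0$, it gives one between $u_0$ and $x$. In both cases the two elements do not commute, because $Y_0\neq Y_1$. They therefore generate a free group freely.
\end{proof}

\subsection{Proofs for Section~\ref{s:4}: upper bounds and the basic construction}

\begin{proof}[Proof of Proposition~\ref{p:upper}]
(a) Let $\rho$ be the representation. For generic $u,v\in\bbR^d$ the function $t(g)=u^T\rho(g)v$ is injective on $G$. The score
\[
2t(c)\,t(w(a,b))-t(c)^2=t(w(a,b))^2-\big(t(c)-t(w(a,b))\big)^2
\]
has its unique maximum at $c=w(a,b)$. Now $\rho(w(a,b))$ is a product of $k$ matrices, each depending on one letter. Summing over the $k-1$ inner indices writes $t(w(a,b))$ as a sum of $d^{k-1}$ products of a function of $a$ and a function of $b$. One more neuron gives $-t(c)^2$. For $S_n$ take $d=n-1$.

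(b) Let the score be the number of points at which $w(a,b)$ and $c$ agree. It is $n$ for the correct label and at most $n-2$ for all others. It equals
\[
\sum_{x=(x_0,\dots,x_k)\in[n]^{k+1}}A_x(a)\,B_x(b)\,1[x_0c=x_k]\,,
\]
where $A_x(a)$ is the indicator that the $j$-th syllable maps $x_{j-1}$ to $x_j$ whenever it is a power of $a$, and $B_x(b)$ is defined likewise. Finally, $A_xB_x={\rm ReLU}(A_x+(B_x-1))$.
\end{proof}

Both lower bounds use the following construction. Let $F$ act on the right on a set $\Omega$. For $p\in\Omega$, the \emph{$w$-path from $p$} is the sequence of $\ell+1$ points obtained by applying the prefixes of $w$ to $p$. Define $Z_p\in\bbF_2[\Omega]$ by
\begin{equation}\label{e:Z}
Z_p:=\sum_{b\text{-steps }x\to x'}(x+x')\ =\ p+pw+\sum_{a\text{-steps }x\to x'}(x+x')\,.
\end{equation}
The sums run over the steps of this path labelled $b^{\pm1}$ and $a^{\pm1}$ respectively, and the equality follows by telescoping. Hence $Z_p$ meets every orbit of $\la b\ra$, and every orbit of $\la a,w\ra$, in an even number of points.

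Let $V=\bbF_2^\mu\times\bbF_2^\mu$, with the non-degenerate symmetric form $\omega((v',v''),(u',u''))=v'\cdot u''+v''\cdot u'$. Call $f,h:\Omega\to V$ \emph{admissible} if $f$ is invariant under $b$, and $h$ is invariant under $a$ and $w$. Define a bilinear map $\beta$ with values in $\bbF_2^\Omega$ by
\[
\beta(f,h)_p:=\sum_{x\in Z_p}\omega\big(f(x),h(x)\big).
\]

\begin{lemma}\label{l:lift}
Let $\Omega$ be finite and $n\geq2^{\mu+1}|\Omega|$. There are $\ba_f,\bb_h,\bc_{f,u}\in S_n$, indexed by admissible $f,h$ and by $u\in\bbF_2^\Omega$, such that
\[
w(\ba_f,\bb_h)=\bc_{f,\beta(f,h)}\,.
\]
For each $f$ the map $u\mapsto\bc_{f,u}$ is injective. It is the same map for all $w$-invariant $f$.
\end{lemma}

\begin{proof}
On $\Delta=\bbF_2^\mu\times\bbF_2$ consider the permutations $\pi_v:(y,s)\mapsto(y+v',s+v''\cdot y)$ for $v\in V$, and $\zeta:(y,s)\mapsto(y,s+1)$. The involution $\zeta$ commutes with every $\pi_v$, and $\pi_v\pi_u=\zeta^{\omega(v,u)}\pi_u\pi_v$. We work on $\Omega\times\Delta$ and fix any remaining points. The group $F$ acts on the first coordinate. Let $\hat f$ act on the fibre over $x\in\Omega$ by $\pi_{f(x)}$, and define $\hat h$ likewise. For $u\in\bbF_2^\Omega$, let $\hat u$ act on this fibre by $\zeta^{u(x)}$. Put
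\[
\ba_f=\hat f^{-1}a\hat f,\qquad\bb_h=\hat h^{-1}b\hat h,\qquad\bc_{f,u}=\hat f^{-1}\hat u\,w\hat f\,.
\]
The last two assertions are clear, since a $w$-invariant $f$ gives $\bc_{f,u}=\hat uw$.

Let $q(x)=\omega(f(x),h(x))$ and $g=\hat h\hat f$, so that $\hat f\hat h=\hat qg$. As $\hat h$ commutes with $a$ and $\hat f$ commutes with $b$,
\[
\ba_f=g^{-1}ag,\qquad\bb_h=(\hat f\hat h)^{-1}b\,(\hat f\hat h)=g^{-1}(\hat qb\hat q)g\,.
\]
A step $x\to x'$ of $(\hat qb\hat q)^{\pm1}$ applies $\zeta^{q(x)+q(x')}$ to the second coordinate. Hence $w(a,\hat qb\hat q)=\hat\beta w$, where $\beta=\beta(f,h)$. This permutation commutes with $\hat h$, so $w(\ba_f,\bb_h)=g^{-1}\hat\beta wg=\bc_{f,\beta}$.
\end{proof}

\begin{lemma}\label{l:hard}
Let $\Omega$ be finite and $0\neq z\in\bbF_2^\Omega$. Suppose that for every $\mu\geq1$ there are a space of admissible $f$ and a space of admissible $h$ on which the bilinear form $\xi\cdot\beta$ has rank at least $2\mu L$, for all $\xi\in\bbF_2^\Omega$ with $\xi\cdot z=1$. Then $w$ is $L$-hard.
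\end{lemma}

\begin{proof}
We may assume $n\geq4|\Omega|$. Take the largest $\mu$ allowed in Lemma~\ref{l:lift}, so that $2^\mu>n/(4|\Omega|)$. Expand the scores in characters of $u$:
\[
T_W(\ba_f,\bb_h,\bc_{f,u})=\sum_\xi T_\xi(f,h)(-1)^{\xi\cdot u}.
\]
The correct label has $u=\beta(f,h)$, and $u=\beta(f,h)+z$ gives a wrong one. Averaging the difference of their scores over the two spaces,
\begin{equation}\label{e:gap}
\gap(W)\leq2\sum_{\xi\cdot z=1}\bbE_{f,h}\,T_\xi(f,h)(-1)^{\xi\cdot\beta(f,h)}.
\end{equation}

For the HD model, $T_\xi$ is a matrix of rank at most $m$, because $\bc_{f,u}$ does not depend on $h$. Its entries are bounded by $\max|T_W|$. Apply~\eqref{e:lindsey} to each term of its singular value decomposition and use Cauchy--Schwarz. This bounds each summand in~\eqref{e:gap} by $2^{-\mu L}\sqrt m\,\max|T_W|$. Hence $\varepsilon\leq2^{|\Omega|}2^{-\mu L}\sqrt m$, as required.

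For the TLP, extend $\sigma$ from $[-2R,2R]$ by reflection to a $1$-Lipschitz function of period $8R$. Parseval's identity for its derivative and Cauchy--Schwarz show that its Fourier coefficients have absolute sum at most $CR$. So $T_\xi$ is a combination of products $u(f)v(h)$ with $|u|,|v|\leq1$, whose coefficients have absolute sum at most $CmR^2$. By~\eqref{e:lindsey} and~\eqref{e:gap}, $1\leq2^{|\Omega|}2^{-\mu L}CmR^2$.
\end{proof}

\subsection{Proofs for Section~\ref{s:4}: Hadamard matrices}

\begin{proof}[Proof of Theorem~\ref{t:had}]
Let $\cG$ be the coset graph, and let $F$ act on $\Gamma$ by right multiplication. The word $w$ acts trivially, and by~\eqref{e:Z} each $Z_p$ is an even set of edges of $\cG$. Both letters occur in $w$, as otherwise $\cG$ would be a tree.

\emph{Step 1: some $Z_p$ contains the edge $1$.} For $v\in F$, define $Z(v)\in\bbF_2[\Gamma]$ by the first sum in~\eqref{e:Z}, taken along the $v$-path from $1$. Then $Z(vv')=Z(v)+vZ(v')$ and $Z(a^N)=Z(b^N)=0$. If also $Z(w)=0$, then $Z$ would vanish on every relation of $\Gamma$. But a cycle of $\cG$ through the edge $1$ spells a relation $v$ for which $Z(v)$ is the edge set of the cycle. So $Z(w)\neq0$, and $Z_p=pZ(w)$ contains $1$ for a suitable $p$.

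\emph{Step 2: folding $\cG$ onto a cycle.} We use the familiar retraction of a bipartite graph onto a shortest cycle. Delete the edge $1$, and let $t(y)$ be the distance of a vertex $y$ from the vertex $\la a\ra$ in the remaining graph. Truncate $t$ at $\gamma-2$ on cosets of $\la a\ra$, and at $\gamma-1$ on cosets of $\la b\ra$. Then $t$ is even on the former and odd on the latter, and it changes by exactly one along every edge other than $1$. Since the girth is $\gamma$, we have $t(\la b\ra)=\gamma-1$. Thus $t$ is a graph homomorphism from $\cG$ to the cycle on $\bbZ/\gamma$, and only the edge $1$ is mapped to $\{\gamma-1,0\}$.

Given $v_0,\dots,v_{\gamma-3}\in V$, put $v_{\gamma-2}=v_{\gamma-1}=0$ and
\[
f(x)=v_{t(x\la b\ra)},\qquad h(x)=v_{t(x\la a\ra)}\,.
\]
These functions are admissible and $w$-invariant. The first is determined by the $v_j$ with $j$ odd, and the second by those with $j$ even. If the edge $x$ is mapped to $\{j,j+1\}$, then $\omega(f(x),h(x))=\omega(v_j,v_{j+1})$. The image of $Z_p$ modulo $2$ is an even set of edges of the cycle. It is therefore the whole cycle if $1\in Z_p$, and empty otherwise. Hence
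\begin{equation}\label{e:Q}
\beta(f,h)=Q(f,h)\,z,\qquad\text{where}\quad Q(f,h)=\sum_{j=0}^{\gamma-4}\omega(v_j,v_{j+1})
\end{equation}
and $z_p=1[1\in Z_p]$. By Step 1, $z\neq0$. The form $Q$ pairs $(v_1,v_3,\dots,v_{\gamma-3})$ with $(v_0,v_2,\dots,v_{\gamma-4})$ through a block triangular matrix with $\omega$ on the diagonal. So it is non-degenerate, of rank $\mu(\gamma-2)$.

\emph{Step 3: passing to a finite set.} If $r=|\Gamma|$, take $\Omega=\Gamma$. Otherwise let $S$ be the set of edges with an endpoint at which $t\leq\gamma-3$. It contains $1$, and $f=h=0$ outside it. All degrees are at most $N$, so $|S|\leq N\sum_{j\leq\gamma-3}(N-1)^j\leq N^{\gamma-2}$. Let $\Omega\subseteq\Gamma$ be the union of the $w$-paths which meet $S$. Then $|\Omega|\leq r$, and $\Omega$ contains $Sa^{\pm1}$ and $Sb^{\pm1}$.

Right multiplication by $a$ and by $b$ gives two partial injections of $\Omega$. As in M.~Hall's completion argument, extend them arbitrarily to permutations. The new arrows join points outside $S$. A $w$-path of the new action which meets $S$ is one of the old paths, and so is closed. Along any other $w$-path, $f$ and $h$ vanish. Therefore $f$ and $h$ remain admissible and $w$-invariant, and~\eqref{e:Q} holds on $\Omega$ with a non-zero $z$.

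\emph{Step 4: conclusion.} By Lemma~\ref{l:lift} there are two permutations $\bc_0\neq\bc_1$ with $w(\ba_f,\bb_h)=\bc_{Q(f,h)}$. This is the required rectangle. If an HD model of width $m$ classifies $w$, then
\[
T_W(\ba_f,\bb_h,\bc_0)-T_W(\ba_f,\bb_h,\bc_1)
\]
is a matrix of rank at most $m$ with sign pattern $(-1)^Q$. Theorem~\ref{t:forster}(a) gives $m\geq2^{\mu(\gamma/2-1)}$. For $n\geq4r$ we may choose $2^\mu>n/4r$, and for smaller $n$ the claimed bound is trivial. Finally, $\xi\cdot\beta=Q$ whenever $\xi\cdot z=1$, so Lemma~\ref{l:hard} applies with $L=\gamma/2-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:girth}]
(a) Here $\Gamma=\la a,b\mid a^2,b^2,(ab)^{k/2}\ra$ is dihedral of order $k$, and the coset graph is a cycle of length $k$.

(b) As a cyclic word, $w$ has $k'=2\lfloor k/2\rfloor$ changes of letter. For a uniformly random cyclically reduced word, $k/\ell\to2/3$ in probability. With probability tending to $1$, all its pieces and all its cyclic syllables are shorter than $\ell/24$; this is the genericity of small cancellation, see~\cite{AO}. So assume this, and that $k'\geq\ell/2$. The relators $a^\ell,b^\ell,w$, with their inverses and cyclic shifts, then satisfy $C'(1/24)$.

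By Theorem~\ref{t:green}, $a$ and $b$ have order $\ell$ in $\Gamma$. The cyclic word $w$ thus traces a closed non-backtracking walk of length $k'$ in the coset graph, and $\gamma\leq k'$. Conversely, a cycle of length $\gamma$ spells a cyclically reduced relation with $\gamma$ changes of letter and exponents at most $\ell/2$ in absolute value. By Theorem~\ref{t:green}, this relation is a cyclic shift of $w^{\pm1}$, or contains two disjoint subwords each of which is more than $7/8$ of such a shift. In the second case $\gamma\geq2(k'-\ell/8-1)\geq k'$.
\end{proof}

\subsection{Proofs for Section~\ref{s:4}: arbitrary words}

\begin{proof}[Proof of Theorem~\ref{t:all}, given Proposition~\ref{p:eq}]
The models are symmetric in the two inputs, so assume that $w$ begins with a power of $b$. By Proposition~\ref{p:eq} there is an integer $L\geq\max\{1,ck^{1/3}\}$ such that
\begin{equation}\label{e:even}
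h_1b^{e_1}\cdots h_Lb^{e_L}=1,\quad h_i\in H\qquad\Longrightarrow\qquad\sum_i\chi(h_i)\equiv0\pmod2\,.
\end{equation}
To see that $L=1$ is always allowed, write $w=w'a^j$ with $w'$ ending in a power of $b$. The reduced form of any $h\in H\setminus\la a\ra$ contains that of a non-trivial power of $w'$. Since $k\geq3$, it involves the letter $a$, so $h\notin\la b\ra$.

Let $H_0$ be the kernel of $\chi$ modulo $2$. Statement~\eqref{e:even} says that $1$ lies in none of the sets $H_0w^{j_1}\la b\ra\cdots H_0w^{j_L}\la b\ra$ with $j_i\in\{0,1\}$ and $\sum j_i$ odd. Each of these is a translate of a product of finitely generated subgroups. By Theorem~\ref{t:RZ}, there is a finite quotient $K$ of $F$ in which none of their images contains $1$. Let $\bar H,\bar B\leq K$ be the images of $H,\la b\ra$. Then $\chi$ modulo $2$ is well defined on $\bar H$, and~\eqref{e:even} holds in $K$.

Take $\Omega=K$, and let $\cG$ be the coset graph of $\bar H,\bar B$. Choose $\psi:K\to\bbF_2$ with $\psi(xg)=\psi(x)+\chi(g)$ for all $g\in\bar H$, and extend it additively to sets of edges. A cycle of length $2j$ spells a relation $h_1b^{e_1}\cdots h_jb^{e_j}=1$ in $K$, and the value of $\psi$ on the cycle is $\sum\chi(h_i)$. So $\psi$ vanishes on all cycles of length at most $2L$, including pairs of parallel edges. On the other hand, \eqref{e:Z} shows that each $Z_p$ is even and has $\psi(Z_p)=1$.

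Let $z$ be the all-ones vector and let $\xi\cdot z=1$. Then $\sum_p\xi_pZ_p$ is an even set on which $\psi=1$. Deleting parallel edges in pairs leaves a simple graph $\cG_\xi$ with the same two properties. An admissible $f$ is an arbitrary function on the cosets of $\bar B$, and an admissible $h$ is an arbitrary function on the cosets of $\bar H$. In these coordinates $\xi\cdot\beta=M_\xi\otimes\omega$, where $M_\xi$ is the biadjacency matrix of $\cG_\xi$ over $\bbF_2$.

As $\cG_\xi$ is a sum of cycles, it contains a cycle on which $\psi=1$. Take a shortest one, of length $2j$. Then $j>L$. It has no chord, since a chord would split it into two shorter cycles, one of them with $\psi=1$. So $M_\xi$ has the biadjacency matrix of a $2j$-cycle as a submatrix, and its rank is at least $j-1\geq L$. Thus $\xi\cdot\beta$ has rank at least $2\mu L$, and Lemma~\ref{l:hard} shows that $w$ is $L$-hard.

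For the last assertion, take $\xi$ to be the indicator of one point, and choose an edge $x$ of $\cG_\xi$. Let $f=v$ on $x\bar B$ and $h=u$ on $x\bar H$, with both functions zero elsewhere. Then $\beta(f,h)=\omega(v,u)z'$ for a fixed $z'\neq0$. If an HD model of width $m$ classifies $w$, the matrix $T_W(\ba_f,\bb_h,\bc_{f,0})-T_W(\ba_f,\bb_h,\bc_{f,z'})$ has rank at most $m$ and sign pattern $(-1)^\omega$. By Theorem~\ref{t:forster}(a), $m\geq2^\mu$, and we may take $2^\mu>n/(4|K|)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:eq}]
Removing powers of $a$ from the ends of $w$ changes neither $H$ nor $\chi$. So assume that $w$ begins and ends with a power of $b$. The same then holds for all its non-trivial powers. We work in the tree of Subsection~\ref{s:trees}. Implied constants are absolute, and we may assume that $k/L^3$ exceeds any given constant. ``Up to $D$'' means after discarding a set of length $D$. An axis is \emph{short} if it is the axis of an element with translation length $O(L)$. A segment is \emph{periodic} if it lies in a short axis up to $O(L)$.

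Write each $h_i$ as a reduced word in $a$ and a new letter $c$, which stands for $w$. After cyclic reduction in $F*\la c\ra$, the given identity becomes
\begin{equation}\label{e:rel}
w^{\epsilon_1}s_1\cdots w^{\epsilon_t}s_t=1,\qquad t\geq1,\quad\epsilon_i=\pm1,\quad|s_i|\leq2L+1,
\end{equation}
where $s_i\neq1$ whenever $\epsilon_{i+1}=-\epsilon_i$. Put $\Pi=[1,w]$.

\smallskip
\emph{Step 1: if $y=ws$ with $|s|=O(L)$, then the segment $I_y$ from $1$ to $X_y$ is periodic.}
Substitute $w=ys^{-1}$ in~\eqref{e:rel}. A coefficient between opposite exponents is replaced by a conjugate, so it stays non-trivial. Collecting powers of $y$, which has infinite order, we get a cyclic identity $\prod_iy^{m_i}s_i'=1$ with $m_i\neq0$, $s_i'\neq1$ and $|s_i'|=O(L)$. For $m\neq0$ the segment $[1,y^m]$ starts with $I_y$, ends with $y^mI_y$, and has length at least $2|I_y|$. By (T4), two consecutive factors cancel along a length of at least $|I_y|-O(L)$. Hence $I_y\cap s_i'I_y$ has length at least $|I_y|-O(L)$ for some $i$, and (T3) applies.

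\smallskip
\emph{Step 2: $\Pi$ lies in a union of two short axes, up to $O(L)$.}
Apply (T4) to the factors $w^{\epsilon_i}s_i$ of~\eqref{e:rel}. Up to $O(L)$, the segment $\Pi$ is the union of an initial segment $J$ and a terminal segment $J'$, of the form
\[
J=\Pi\cap s\Pi\ \text{ or }\ \Pi\cap(ws)^{-1}\Pi,\qquad
J'=\Pi\cap ws'w^{-1}\Pi\ \text{ or }\ \Pi\cap ws'\Pi,
\]
with $|s|,|s'|=O(L)$. In the first alternatives $s\neq1$, respectively $s'\neq1$, and the segment is periodic by (T3). Call the second alternatives \emph{flips}. In a flip, $ws$ or $ws'$ maps an initial segment of $\Pi$ onto a terminal one, up to $O(L)$, and reverses its direction. By (T1), a flip has length at most $k/2$.

If there is no flip, we are done. If only $J$ is a flip, then $|J'|\geq k/2-O(L)$. So $wsJ\subseteq J'$ up to $O(L)$, and $J$ is periodic too. The case where only $J'$ is a flip is symmetric. If both are flips, then $|J|\geq k/2-O(L)$, so $y=ws$ moves the midpoint of $\Pi$ by $O(L)$. Then $\tau(y)=O(L)$ and $\Pi=I_y\cup yI_y$ up to $O(L)$, and Step 1 applies.

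Fix such axes $\lambda_0,\lambda_1$. Let $C_0L$ bound both their translation lengths and the length of $\Pi\setminus(\lambda_0\cup\lambda_1)$.

\smallskip
\emph{Step 3: projecting the identity to a line.}
Put $X=X_w$ and $\tau=\tau(w)$. Let $I=[1,p]$ be the segment from $1$ to $X$, and let $P=[p,wp]$. Then $\Pi=I\cup P\cup wI$ and $k=2|I|+\tau$. We note that, for $m\neq0$,
\begin{equation}\label{e:hair}
\text{if a short axis $\lambda$ contains $I$ and $w^mI$ up to $D$, then }|I|=O(D+L).
\end{equation}
Otherwise (T2) gives $w^m\lambda=\lambda$. Then $\lambda=X$, which meets $I$ in a single point.

The original identity traces a closed path from $1$. The segment traced by $h_i$ is called a \emph{side}, and the segment traced by a syllable $c^m$ of $h_i$ is called a \emph{block}. A block is a translate of $[1,w^m]$. A side is the concatenation, without backtracking, of its blocks and of unit segments traced by powers of $a$. Each letter $c^{\pm1}$ traces a translate $g\Pi$, forwards or backwards. Let $\xi=\sum\pm g\in\bbZ[F]$, summed over all these letters. The coefficients of $\xi$ add up to $\sum\chi(h_i)\neq0$.

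For an oriented line $\lambda$ and an oriented segment $J$, let $\la J,\lambda\ra$ be the signed length of $J\cap\lambda$. It is the difference between the projections of the endpoints of $J$ to $\lambda$, so it is additive along paths. As the path is closed and the powers of $b$ trace a total length of at most $L$,
\begin{equation}\label{e:sides}
\sum_{\text{sides }J}\la J,\lambda\ra=O(L).
\end{equation}
If $\lambda$ contains no block, it meets at most two blocks of each side. In that case
\begin{equation}\label{e:blocks}
\text{at most $2L$ blocks meet $\lambda$,}\qquad\text{and}\qquad\sum_{\text{blocks }J}\la J,\lambda\ra=O(L).
\end{equation}

\smallskip
\emph{Step 4: if $\tau\leq5C_0L$, then $k=O(L^2)$.}
Here $|I|=k/2-O(L)$. By Step 1, $I$ lies up to $O(L)$ in a short axis $Y$, and $Y\neq X$. By~\eqref{e:hair}, no translate of $Y$ contains a block. Put $\eta=\xi-\xi w$, which is non-zero because $w$ has infinite order. Its support is a finite set of edges in the forest (T5) with edges $gY\to gX$, so it has a leaf $\lambda$.

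The set $E=\{g:gX=\lambda\}$ is invariant under right multiplication by $w$, so $\eta$ sums to zero on it. The unique edge $g_0$ of the support at $\lambda$ therefore does not lie in $E$. Thus $\lambda=g_0Y$ and $\eta$ vanishes on $E$. So does $\xi$, being finitely supported and $w$-invariant there.

A block $g[1,w^m]$ consists of $gI$, a middle part $g[p,w^mp]$, and $gw^mI$ reversed. So~\eqref{e:blocks} reads
\[
\sum_g\eta_g\la gI,\lambda\ra+\sum_{\text{blocks}}\la g[p,w^mp],\lambda\ra=O(L).
\]
In the second sum, the blocks with $g\in E$ contribute $\sum_{g\in E}\xi_g\la gP,\lambda\ra=0$. At most $2L$ others contribute, each of them $O(L)$ by (T2). In the first sum, every $g\neq g_0$ in the support has $gY\neq\lambda$, and hence $\la gI,\lambda\ra=O(L)$. Also $\sum|\eta_g|\leq4L$ over those $g$ for which $gI$ meets $\lambda$. The term $g_0$ has absolute value at least $|I|-O(L)$. Therefore $|I|=O(L^2)$, and $k=O(L^2)$.

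\smallskip
\emph{Step 5: if $\tau>5C_0L$, then $\Pi$ lies in one short axis up to $O(L^2)$.}
We may assume that $\lambda_0\neq\lambda_1$, that each contains more than $3C_0L$ of $\Pi$, and that no translate of either contains $\Pi$.

Suppose first that $X$ is a translate of $\lambda_0$ or $\lambda_1$. One of the two, say $\lambda_0$, contains more than $2C_0L$ of $P$, and so equals $X$ by (T2). Then $\lambda_1$ contains $I$ and $wI$ up to $C_0L$. By~\eqref{e:hair}, $|I|=O(L)$, and the claim follows.

Otherwise, by (T2), every translate $\lambda$ of $\lambda_0$ or $\lambda_1$ shares less than $2\tau$ with every translate of $X$. So $\lambda$ contains no block. It also meets at most three of the segments $gw^i\Pi$ traced by the letters of a block, because a line which meets $gw^i\Pi$ and $gw^{i'}\Pi$ with $i'\geq i+2$ contains $g[w^{i+1}p,w^{i'}p]$.

Both $\lambda_0$ and $\lambda_1$ meet $P$. Indeed, suppose for instance that $\lambda_1\cap\Pi\subseteq wI\setminus\{wp\}$. Then $\lambda_0$ contains $I\cup P$ up to $C_0L$, and so contains $p$. Moreover $w\lambda_0$ shares more than $2C_0L$ with $\lambda_1$. Thus $\lambda_1=w\lambda_0\ni wp$, a contradiction.

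Now let $\lambda$ be a leaf of the support of $\xi$ in the forest with edges $g\lambda_0\to g\lambda_1$, and let $g_0$ be the edge of the support at $\lambda$. Split the blocks which meet $\lambda$ into their letters. Every letter $\pm g\Pi$ with $\lambda\in\{g\lambda_0,g\lambda_1\}$ belongs to such a block, since $\lambda$ meets $gP$. Together these letters contribute $\xi_{g_0}\la g_0\Pi,\lambda\ra$ to~\eqref{e:blocks}. At most $6L$ other letters contribute, each of them $O(L)$ by (T2). Hence $\la g_0\Pi,\lambda\ra=O(L^2)$. So one of $\lambda_0,\lambda_1$ contains only $O(L^2)$ of $\Pi$, which proves the claim.

\smallskip
\emph{Step 6: if $\Pi$ lies in a short axis $Y$ up to $O(L^2)$, then $k=O(L^3)$.}
By~\eqref{e:hair}, $|I|=O(L^2)$. Say that a letter $\pm g\Pi$ is \emph{carried} by the line $gY$. Since the coefficients of $\xi$ have non-zero sum, some line $\lambda$ has
\[
\nu:=\sum_{gY=\lambda}\xi_g\neq0\,.
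\]
By (T1), all $g\Pi$ with $gY=\lambda$ run along $\lambda$ in the same direction. We orient $\lambda$ accordingly.

Fix a side. The segments $gP$ of its letters have length $k-O(L^2)$ and follow one another along it, with gaps of length $O(L^2)$. Those carried by $\lambda$ lie in $\lambda$ up to $O(L^2)$, and the others share only $O(L^2)$ with $\lambda$. The side meets $\lambda$ in a segment, if at all. So the letters carried by $\lambda$ are consecutive, and the rest of the side contributes $O(L^2)$ to~\eqref{e:sides}.

Two consecutive letters carried by one line have the same sign, for otherwise a conjugate of a non-trivial power of $a$ would stabilize $Y$, contrary to (T1). They therefore form a subword $(ca^jc)^{\pm1}$, where $wa^j$ stabilizes $Y$. By (T1) again, at most one integer $j$ has this property. Let $\theta=\tau(wa^j)$ if there is such a $j$, and $\theta=k$ otherwise. In both cases $\theta=k+O(L^2)$. A side on which $\lambda$ carries $i$ letters, counted with sign, contributes $i\theta+O(L^2)$ to~\eqref{e:sides}. Summing over the $L$ sides gives $\nu\theta=O(L^3)$. Since $\nu\neq0$, we conclude that $k=O(L^3)$.
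\end{proof}

\subsection{Proofs for Section~\ref{s:5}}

\begin{proof}[Proof of Theorem~\ref{t:mult}]
The upper bound is Proposition~\ref{p:upper}(a). For the lower bound, let an HD model of width $m\leq|G|$ classify $ab$. After a small perturbation, the columns of $A$ are in general position, and so are those of $B$. Rescaling a column by a positive number does not change any argmax. By Theorem~\ref{t:forster}(b) we obtain unit vectors $x_a,y_b\in\bbR^m$ and matrices $M_c$ such that
\[
\bbE\,x_ax_a^T=\bbE\,y_by_b^T=I/m,\qquad x_a^T(M_{ab}-M_c)y_b>0\quad\text{for all }c\neq ab\,.
\]
For $c'\neq c$, let $M_{c',c}$ be $M_{c'}-M_c$ divided by its Frobenius norm, and let $M_{c,c}=0$. For independent uniform $a,b,c,c'\in G$, put
\[
U=x_a^TM_{ab,c}\,y_b\in[0,1],\qquad U'=x_a^TM_{c',c}\,y_b\,.
\]
Since $M_{c',c}=-M_{c,c'}$, we have $\bbE U'=0$. By isotropy, $\bbE U'^2=(1-1/|G|)/m^2\geq1/(2m^2)$.

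As $G$ is simple, its non-trivial representations are faithful, so Theorem~\ref{t:mix} holds with our $d$. Fix $c$, and apply that theorem to the $i$-th coordinate of $x$, the $j$-th coordinate of $y$ and the $(i,j)$ entry of $M_{\cdot,c}$. Summing over $i,j$ with Cauchy--Schwarz and averaging over $c$ gives $|\bbE U-\bbE U'|\leq d^{-1/2}$. The same argument for $x\otimes x$, $y\otimes y$ and $M_{\cdot,c}\otimes M_{\cdot,c}$ gives $|\bbE U^2-\bbE U'^2|\leq d^{-1/2}$. Therefore
\[
\frac1{2m^2}-d^{-1/2}\leq\bbE U^2\leq\bbE U\leq d^{-1/2},
\]
and so $m\geq\frac12d^{1/4}$.
\end{proof}

\end{document}
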